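\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[authoryear,round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\osc}{osc}

\title{Anticipating Performativity from a Single Model Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data collected under one deterministic model cannot, in general, separate the effect of a prediction from the effect of the features behind it. Known remedies include randomized, overparameterized and discrete predictions. We ask what is revealed by an event that happens anyway: one deterministic model replaces another. We work in the separable model of Mendler-D\"unner, Ding and Wang, with an arbitrary direct effect and an unknown nonlinear effect of the prediction. If the models are continuous on a connected population and the range of one contains that of the other, the only obstruction to identification is a \emph{swap}: one prediction moves from $y$ to $z$ and one moves from $z$ to $y$, possibly with $y=z$. The update may reorder individuals arbitrarily, and neither longer cycles nor chaotic dynamics can obstruct identification by themselves. It follows that almost every such update of a Lipschitz model is identifying. We prove a stability inequality in terms of the distance from a swap and show that it is optimal. We then give one estimator that is minimax optimal for every update, up to an absolute constant. For an $s$-smooth effect, and updates whose near-swaps have scale $\eta$ and order $k$, the minimax rate is $(n\eta^2)^{-s/(2s+2k-1)}$, up to a logarithmic factor when $k=1$.
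\end{abstract}

\section{Introduction}

A prediction that people act on becomes one of the causes of the outcome. \citet{perdomo20} formalized this phenomenon as performative prediction. Consider a hospital that scores patients by their risk of deterioration. High scores prompt extra care, so the recorded outcomes reflect both the patients' condition and the scores they received. Before adopting a new score, the hospital would like to tell these two influences apart.

\citet{mdw22} showed why this is hard. A deterministic model assigns one prediction to each feature vector, so any effect of the prediction can be rewritten as an effect of the features. They restore identifiability when the deployed model is randomized, or when the effects are separable and the model is overparameterized or discrete. Each condition is a property of a single deployment.

Deployed models, however, get recalibrated and retrained. The hospital's records are likely to span two versions of the score, both deterministic and neither designed as an experiment. Which such updates reveal the effect of predictions, and how accurately?

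\subsection{Our work}

We study the mechanism
\[
\cM_Y(x,\hat y)=\E[Y\mid X=x,\mathrm{do}(\hat Y=\hat y)]=g_1(x)+g_2(\hat y),
\]
where $g_1$ is unrestricted and $g_2$ is an unknown continuous function. We observe outcomes under an old model $f_0$ and a new model $f_1$. Only two predictions are ever assigned to a given $x$, so overlap fails for any model that departs from both. We assume that the models are continuous, that the population is connected, and that one model's range contains the other's.

\paragraph{Swaps are the only obstruction.} Call a value $y$ swapped if, for some $z$, the update moves one prediction from $y$ to $z$ and one from $z$ to $y$. An unchanged prediction is the case $z=y$. We show that $\cM_Y$ is identifiable whenever only countably many values are swapped (Proposition~\ref{prop:id}). For Lipschitz $g_2$, a null set of swapped values is harmless too. It is enough to check the condition along one path through the population. For Lipschitz models on a convex domain, it holds for almost every scale and bias of the new model's output (Proposition~\ref{prop:generic}).

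\paragraph{Identification is stable.} Let $\delta(y)$ measure how far $y$ is from being swapped. Suppose two candidates for $g_2$ differ by a $\lambda$-Lipschitz function and imply before--after changes that agree to within $\rho$. Then the causal contrasts they imply agree to within
\[
10\int \min\{\lambda,\rho/\delta(y)\}\,dy
\]
(Proposition~\ref{prop:stable}). The bound needs no smoothness of the models. Up to constants, it is attained for every $\delta$ by an order-preserving update (Proposition~\ref{prop:tight}). In this sense, reordering individuals never makes the problem harder.

\paragraph{Learning from an update.} A weighted before--after comparison is minimax optimal, up to an absolute constant, for every pair of models and every covariate distribution (Proposition~\ref{prop:est}). It uses only the two scores and the outcome, and it needs no smoothness of $g_1$. Its rate does not depend on the number of features (Proposition~\ref{prop:rate}). For a recalibration with nondegenerate swaps, the rate is within a logarithmic factor of that obtained by assigning predictions uniformly at random.

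\subsection{Broader context and related work}

Our causal model is the one in which \citet{mdw22} treat discrete predictions. \citet{kim23} learn under outcome performativity from randomized data. \citet{cheng24} avoid randomization by using repeated interactions, in which exogenous shocks to the features create overlap. \citet{zhang24} identify additive dose--response models without positivity, but require variation in the treatment given the covariates. \citet{farina26} count the deployments needed to reach performative stability, a goal that does not require identifying the mechanism.

The closest result on performativity is due to \citet{hardt26}, who shows that two retraining steps identify a response that is linear in the prediction. His slope may depend on the features. Our response is common to all individuals, but its shape is unknown. Observing the effect of moving from $y$ to $z$ then gives no direct information about the values in between.

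The closest technique comes from econometrics. \citet{torgovitsky15} and \citet{df15} identify the effect of a continuous treatment with a binary instrument, and \citet{dhs23} let time play the role of the instrument. These works allow nonseparable outcomes, but assume that the instrument preserves ranks in the treatment. The first two iterate the resulting increasing map until it converges to a fixed point. For an increasing recalibration with finitely many fixed points, Proposition~\ref{prop:id} follows from their argument, and we do not claim that case. The argument does not extend to the updates considered here. The orbits of a non-monotone recalibration need not converge, and after retraining the new score is not a function of the old one. To our knowledge, the swap criterion and the stability inequality are new.

Differences of an unknown function also arise in panel data \citep{henderson08}. In discrete fixed-effect models, precision is governed by the connectivity of the comparison graph \citep{jochmans19}. A special role for period two is known for interval maps with equicontinuous iterates \citep{bruckner90}. Our proof grows and merges intervals in a way inspired by \citet{goemans95}. Our estimator follows the optimal recovery approach of \citet{donoho94}, and its analysis borrows the idea of ordering planar points along a space-filling curve \citep{platzman89}.

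\section{The causal force of an update}

\subsection{Two deployments of deterministic models}

Predictions take values in $I=[0,1]$. Under deployment $j\in\{0,1\}$, the data follow
\begin{equation}\label{eq:scm}
X\sim\cD_X,\qquad \hat Y=f_j(X),\qquad Y=g_1(X)+g_2(\hat Y)+\xi .
\end{equation}
Here $\cD_X$ has support $\cX\subseteq\R^d$, the function $g_1$ is integrable, $g_2$ is continuous, and $\E[\xi\mid X]=0$. Both models are fixed. In particular, $f_1$ may have been fitted to earlier data, separate from the data we analyze.

Let $Z=(f_0(X),f_1(X))$ be an individual's pair of scores. We write $\mu$ for its distribution and $\Sigma\subseteq I^2$ for the support of $\mu$.

\paragraph{Application examples.} A \emph{recalibration} has the form $f_1=\psi\circ f_0$ for a continuous $\psi:I\to I$, typically obtained by regressing outcomes on the old predictions. Then $\Sigma$ lies on the graph of $\psi$, however many features there are. Performativity can make $\psi$ non-monotone. In the hospital example, effective care for the highest-scored patients produces a hump-shaped curve. After \emph{retraining}, $\Sigma$ can be a curve that doubles back, or a two-dimensional region.

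\subsection{Implications of a before--after comparison}

For $u:I\to\R$, write $\Delta u(y,z)=u(z)-u(y)$ and $\osc u=\max u-\min u$. Subtracting the conditional means under the two deployments removes $g_1$:
\begin{equation}\label{eq:diff}
\E_{f_1}[Y\mid Z]-\E_{f_0}[Y\mid Z]=\Delta g_2(Z).
\end{equation}
Thus two continuous candidates for $g_2$ that generate the same data differ by a function $u$ with $\Delta u=0$ on $\Sigma$. Conversely, for any such $u$, the pair $(g_1-u\circ f_0,\,g_2+u)$ generates the same data as $(g_1,g_2)$. We call such a function $u$ \emph{invisible}.

\section{Identifying the causal effect of prediction}

\subsection{Problem setup}

We say that $\cM_Y$ is identifiable if the two distributions in \eqref{eq:scm} determine $\cM_Y(x,\hat y)$ for almost every $x$ and every $\hat y\in I$. Since
\[
\cM_Y(x,\hat y)=\E_{f_0}[Y\mid X=x]+g_2(\hat y)-g_2(f_0(x)),
\]
this holds exactly when every invisible function is constant. If $g_2$ is known to be Lipschitz, only Lipschitz invisible functions matter.

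\begin{definition}[spanning set]
A spanning set is a compact connected set $\Gamma\subseteq I^2$ whose projection on the first coordinate is $I$.
\end{definition}

If $\cX$ is connected, both models are continuous, and the range of $f_0$ is dense in $I$, then $\Sigma$ is a spanning set. So is the set of score pairs along any path in $\cX$ on which $f_0$ runs from $0$ to $1$. If the new model has the larger range, we exchange the roles of $f_0$ and $f_1$.

\subsection{Challenges for identifiability}

The size of an update is a poor guide to what it reveals. If $f_1=f_0$, every function is invisible. If $f_1=1-f_0$, nearly every prediction changes, yet all functions symmetric about $1/2$ are invisible. If $f_1=f_0+1/3\pmod 1$, predictions move in cycles of length three and $\sin(6\pi y)$ is invisible.

These examples suggest that one must rule out cycles of every length. That would be a demanding condition, since a continuous $\psi$ can have a whole interval of points of any given period. But the third update is discontinuous. We show that a continuous update cannot imitate it.

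\subsection{Identifiability from one update}

\begin{definition}[swaps]
Given a spanning set $\Gamma$, let $d(y,z)$ be the distance from $(y,z)$ to $\Gamma$ in the maximum norm. The swap gap and the swap set of $\Gamma$ are
\[
\delta(y)=\min_{z\in I}\max\{d(y,z),d(z,y)\},\qquad F=\{y\in I:\delta(y)=0\}.
\]
\end{definition}

Thus $y\in F$ if and only if both $(y,z)$ and $(z,y)$ lie in $\Gamma$ for some $z$. The function $\delta$ is $1$-Lipschitz. The set $F$ is nonempty, because $\Gamma$ meets the diagonal.

\begin{proposition}[Identifiability from one update]\label{prop:id}
Suppose $\Sigma$ contains a spanning set with swap set $F$. Then every invisible function satisfies $u(I)=u(F)$. Consequently:
\begin{enumerate}
\item[(a)] If $F$ is countable, then $\cM_Y$ is identifiable.
\item[(b)] Every $\lambda$-Lipschitz invisible function has $\osc u\le\lambda|F|$, where $|F|$ is Lebesgue measure. In particular, if $|F|=0$, then $\cM_Y$ is identifiable among mechanisms with Lipschitz $g_2$.
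\end{enumerate}
\end{proposition}

We are free to choose the spanning set inside $\Sigma$. A two-dimensional $\Sigma$ may contain many swaps, but one good path through it suffices. The result also tolerates an unknown constant shift of the outcomes between deployments. Such a shift can be read off \eqref{eq:diff} on the diagonal, as in \citet{dhs23}.

\begin{example}[Recalibration]\label{ex:recal}
Let $\Sigma=\Gamma$ be the graph of $\psi$. Then $F=\{y:\psi(\psi(y))=y\}$. If $\psi$ is $L$-Lipschitz, then
\begin{equation}\label{eq:gap}
(1+L)^{-2}\,|\psi(\psi(y))-y|\le\delta(y)\le|\psi(\psi(y))-y|.
\end{equation}
If $\psi$ is real analytic on $I$, then $\cM_Y$ is identifiable if and only if $\psi\circ\psi$ is not the identity.
\end{example}

Uncountably many swaps require a coincidence. The next result makes this precise for any architecture with a linear output layer, including ReLU networks.

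\begin{proposition}[Almost every update is identifying]\label{prop:generic}
Let $\cX$ be convex, let $f_0$ and $h$ be Lipschitz functions on $\cX$, and suppose $f_0(\cX)=I$. For Lebesgue-almost every $(\alpha,\beta)\in\R^2$ such that $f_1=\alpha h+\beta$ takes values in $I$, the mechanism $\cM_Y$ is identifiable.
\end{proposition}

\subsection{Stability of identification}

Noise and misspecification allow $\Delta u$ to be small without being zero. To quantify their effect, define
\[
m(t)=|\{y\in I:\delta(y)\le t\}|,\qquad N(t)=\int_0^1\frac{dy}{\max\{\delta(y),t\}} .
\]
We write $\cH^1$ for length (one-dimensional Hausdorff measure), and set $\rho/0=\infty$ for all $\rho\ge0$. The following is our main technical result.

\begin{proposition}[Stability]\label{prop:stable}
Let $\Gamma$ be any spanning set, and let $u$ be $\lambda$-Lipschitz with $\lambda>0$.
\begin{enumerate}
\item[(a)] If $|\Delta u|\le\rho$ on $\Gamma$, then
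\[
\osc u\le 10\int_0^1\min\Big\{\lambda,\frac{\rho}{\delta(y)}\Big\}\,dy .
\]
\item[(b)] For every $t>0$,
\[
\osc u\le\lambda\,m(2t)+8\Big(\lambda\,N(t)^2\int_\Gamma(\Delta u)^2\,d\cH^1\Big)^{1/3}.
\]
\end{enumerate}
\end{proposition}

The proof does not follow individual orbits. It starts from intervals around the near-swaps, and extends an interval whenever the update links all nearby values to values inside it. If no interval could be extended, we could draw a path from the bottom of $I^2$ to the top that avoids $\Gamma$. This is impossible, because $\Gamma$ connects the left side to the right side.

\begin{proposition}[Optimality of the stability bound]\label{prop:tight}
Let $\delta_0:I\to[0,\infty)$ be $1$-Lipschitz and have a zero. There is an increasing recalibration $\psi$, with swap gap between $\delta_0/9$ and $2\delta_0$, that has the following property. For all $\lambda>0$ and $\rho\ge0$, some $\lambda$-Lipschitz $u$ satisfies $|\Delta u|\le\rho$ on the graph of $\psi$ and
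\[
\osc u=\int_0^1\min\{\lambda,\rho/\delta_0(y)\}\,dy .
\]
\end{proposition}

Hence no bound in terms of the swap gap improves on Proposition~\ref{prop:stable}(a) by more than a constant. Taking $\rho=0$ shows that Proposition~\ref{prop:id}(b) is attained exactly, for every nonempty closed set $F$.

\paragraph{Robustness to misspecification.} Suppose $g_2$ is $1$-Lipschitz, but interactions or drift move $\E[Y\mid X]$ by at most $\zeta$ in each deployment. Then \eqref{eq:diff} holds to within $2\zeta$. Any $1$-Lipschitz $\tilde g$ that fits \eqref{eq:diff} to this accuracy satisfies
\[
\osc(\tilde g-g_2)\le10\int_0^1\min\{2,4\zeta/\delta(y)\}\,dy .
\]
Call a $C^1$ recalibration \emph{nondegenerate} if $(\psi\circ\psi)'\neq1$ on $F$. In that case $F$ is finite, and by \eqref{eq:gap} the gap is at least a constant times the distance to $F$. The error is then $O(\zeta\log(1/\zeta))$, uniformly over all causal contrasts.

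\section{Learning with finite data}

We now observe $n$ independent individuals under each deployment. Fix an integer $s\ge1$. Let $\cU_s$ be the set of functions $u$ on $I$ for which $u,\dots,u^{(s-1)}$ are bounded by $1$ and $u^{(s-1)}$ is $1$-Lipschitz. For given $a,b\in I$, the target is
\[
\theta(g_2)=g_2(b)-g_2(a)=\cM_Y(x,b)-\cM_Y(x,a).
\]
For fixed $\cD_X,f_0,f_1$, let $R_n(\hat\theta)$ be the worst-case root mean squared error of an estimator $\hat\theta$. The worst case ranges over $g_2\in\cU_s$, measurable $g_1$ with $|g_1|\le2$, and noise with conditional variance at most $1$.

\subsection{One estimator for every update}

Pool the $2n$ records $(Z_i,T_i,Y_i)$, where $T_i=-1$ for the old deployment and $T_i=1$ for the new one. Let $\hat\gamma\in\R^{2n}$ minimize the strictly convex function
\[
Q(\gamma)=\sup_{u\in\cU_s}\Big(\theta(u)-\sum_i\gamma_i\,\Delta u(Z_i)\Big)^2+\sum_i\gamma_i^2,
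\]
and set $\hat\theta_\star=2\sum_i\hat\gamma_iT_iY_i$. The weights depend on the data only through the observed score pairs. The difficulty of a given update is measured by
\[
\omega_n=\sup\big\{\theta(u):u\in\cU_s,\ \|\Delta u\|_{L^2(\mu)}\le n^{-1/2}\big\}.
\]

\begin{proposition}[Optimality for every update]\label{prop:est}
There is an absolute constant $C$ such that $R_n(\hat\theta_\star)\le C\omega_n$ for all $\cD_X,f_0,f_1,a,b,s$ and $n$. Conversely, every estimator has $R_n(\hat\theta)\ge\omega_n/3$. The lower bound holds even if the estimator knows $\cD_X$, observes the covariates, and knows that $f_1(x)=\E_{f_0}[Y\mid X=x]$ is the exact retraining of $f_0$.
\end{proposition}

\subsection{Strength of the update}

To obtain a rate, we need the data to put enough mass on paths with few near-swaps.

\begin{assumption}[few near-swaps]\label{ass:margin}
For some $k\ge1$, $\eta>0$ and $K\ge2$, there is a random spanning set $\Gamma$ such that:
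\begin{enumerate}
\item[(i)] almost surely, $m(t)\le(t/\eta)^{1/k}$ for all $t>0$;
\item[(ii)] $\E\int_\Gamma v\,d\cH^1\le K\int v\,d\mu$ for every continuous $v\ge0$ on $I^2$.
\end{enumerate}
\end{assumption}

For an $L$-Lipschitz recalibration of a score whose density is at least $p_0>0$, condition (ii) holds for the graph, with $K=(2+L)/p_0$. More generally, suppose $f_1(X)=\psi_W(f_0(X))$, where $W$ collects the remaining information in $X$. If the same two bounds hold conditionally on $W$, we can take $\Gamma$ to be the graph of $\psi_W$. The estimator does not need to know this representation.

\begin{proposition}[Minimax rates]\label{prop:rate}
Under Assumption~\ref{ass:margin}, for $n\eta^2\ge2$ and all $a,b\in I$,
\[
R_n(\hat\theta_\star)\le C\cdot
\begin{cases}
(n\eta^2)^{-s/(2s+2k-1)}, & k>1,\\[2pt]
\big(\log^2(n\eta^2)/(n\eta^2)\big)^{s/(2s+1)}, & k=1.
\end{cases}
\]
Conversely, for each $k\ge1$ and $\eta\le2^{-k-3}/k$, there are a recalibration satisfying Assumption~\ref{ass:margin} and points $a,b$ such that every estimator has
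\[
R_n(\hat\theta)\ge c\,(n\eta^2)^{-s/(2s+2k-1)}\qquad\text{whenever } n\eta^2\ge2 .
\]
The constants $c,C>0$ depend only on $s$, $k$ and $K$.
\end{proposition}

A nondegenerate recalibration satisfies condition (i) with $k=1$. Its rate is within a logarithmic factor of $n^{-s/(2s+1)}$, which is the optimal rate when predictions are assigned uniformly at random \citep{stone80}. The recalibration in the lower bound moves most predictions by a constant amount and crosses the diagonal transversally. Its slow rate is caused entirely by near-swaps.

\begin{example}[Hump-shaped recalibration]
Let $\psi(y)=ry(1-y)$ with $0\le r\le4$, and let the old score have a density bounded below. The fixed points of $\psi$ have multipliers $r$ and $2-r$, and its two-cycle has multiplier $4+2r-r^2$. So $\psi$ is nondegenerate unless $r\in\{1,3\}$. The rate for $k=1$ therefore holds for all other $r$, including those for which $\psi$ is chaotic and has cycles of every length.
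\end{example}

\section{Discussion}

An ordinary model update is a source of identification in its own right. In the separable model it can reveal an entire nonlinear response to predictions, with no restriction on the form of the direct effect. The sufficient condition involves only the two models and the covariate distribution, so it can be checked before launch.

\subsection{The message for data collection practices}

\citet{mdw22} recommend recording the deployed prediction. Around an update, our results recommend recording both predictions: run the new model silently before launch, and keep running the old one afterwards. The two scores, the outcome and the deployment label suffice to estimate the effect of predictions at the optimal rate, even if the features cannot be retained. For a recalibration, the raw score determines both predictions.

\subsection{Limitations and extensions}

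\paragraph{Separability and stationarity.} We assume that the population is the same under both deployments and that individuals do not interfere with one another. Proposition~\ref{prop:stable} controls small departures from separability. An unrestricted mechanism cannot be identified away from the graphs of $f_0$ and $f_1$.

\paragraph{The geometric assumptions.} The update $f_1=f_0+1/3\pmod 1$ has no swaps, which shows that connectedness is needed. The update $f_1=f_0+1/3$, with $f_0$ ranging over $[0,2/3]$, shows that the nesting of ranges cannot simply be dropped. In both cases $\sin(6\pi y)$ is invisible. The criterion is also specific to scalar predictions. Rotating a disc of predictions by $120^\circ$ swaps only the center, yet all radial functions are invisible.

\paragraph{Finer rates.} Proposition~\ref{prop:rate} leaves a logarithmic gap at $k=1$. It is a worst-case statement, and particular updates can be easier; by Proposition~\ref{prop:est}, $\hat\theta_\star$ benefits automatically when they are. We treat $s$ as known. Finally, our comparison with randomization concerns pointwise contrasts. Randomization yields root-$n$ rates for suitable population averages, and we make no such claim for updates.

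\appendix

\section{Proofs}

Fix a spanning set $\Gamma$. Call $y,z\in I$ \emph{linked} if $(y,z)\in\Gamma$ or $(z,y)\in\Gamma$. We use the standard crossing property of the square: a path in $I^2$ from $I\times\{0\}$ to $I\times\{1\}$ meets every compact connected subset of $I^2$ that touches both $\{0\}\times I$ and $\{1\}\times I$.

\begin{lemma}[Some interval can be extended]\label{lem:escape}
Let $\cA\subsetneq I$ be a finite union of closed intervals, and suppose $\delta>0$ on the closure of $I\setminus\cA$. Then some component $A=[l,r]$ of $\cA$ satisfies one of the following:
\begin{enumerate}
\item[(i)] $r<1$, and every point of $I\cap(r,r+\delta(r))$ is linked to a point of $A$;
\item[(ii)] $l>0$, and every point of $I\cap(l-\delta(l),l)$ is linked to a point of $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose not. We construct a path from $I\times\{0\}$ to $I\times\{1\}$ that avoids $\Gamma$. Since $d(y,y)\ge\delta(y)$, the part of the diagonal over the closure of $I\setminus\cA$ avoids $\Gamma$. It remains to get past each component $A=[l,r]$.

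If $r<1$, choose $y^+\in I\cap(r,r+\delta(r))$ that is linked to no point of $A$. If $l>0$, choose such a point $y^-\in I\cap(l-\delta(l),l)$. The segments $\{y^\pm\}\times A$ and $A\times\{y^\pm\}$ then avoid $\Gamma$.

First let $0<l$ and $r<1$. By the definition of the swap gap,
\[
\max\{d(l,r),d(r,l)\}\ge\max\{\delta(l),\delta(r)\}=:\bar\delta .
\]
If $d(l,r)\ge\bar\delta$, take the polygonal path
\[
(l,l)\to(y^-,l)\to(y^-,r)\to(l,y^+)\to(r,y^+)\to(r,r).
\]
Its first segment is at distance less than $\delta(l)$ from $(l,l)$, and its last is at distance less than $\delta(r)$ from $(r,r)$. Its third segment is at distance less than $\bar\delta$ from $(l,r)$. The other two segments are $\{y^-\}\times A$ and $A\times\{y^+\}$. So the path avoids $\Gamma$. If instead $d(r,l)\ge\bar\delta$, the reflection of this path in the diagonal avoids $\Gamma$ for the same reasons.

If $A=[0,r]$, use the path $(y^+,0)\to(y^+,r)\to(r,r)$. If $A=[l,1]$, use $(l,l)\to(y^-,l)\to(y^-,1)$. Both avoid $\Gamma$. If $0\notin\cA$, start at $(0,0)$, and if $1\notin\cA$, end at $(1,1)$. Joining the pieces in order contradicts the crossing property.
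\end{proof}

\begin{lemma}[Covering]\label{lem:cover}
For every $t>0$ there are a finite union of closed intervals $\cA_0\subseteq\{\delta\le2t\}$ and closed intervals $B_1,\dots,B_J$, with $J\le4N(t)$, such that the sets $\cA_j=\cA_{j-1}\cup B_j$ satisfy:
\begin{enumerate}
\item[(i)] $\cA_J=I$, and the interior of $B_j$ is disjoint from $\cA_{j-1}$;
\item[(ii)] $B_j$ shares an endpoint with a component $A_j$ of $\cA_{j-1}$, and every point of $B_j$ is linked to a point of $A_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cA_0$ be the closed $t$-neighborhood in $I$ of the nonempty set $\{\delta\le t\}$. Then $\delta\le2t$ on $\cA_0$. If $\cA_0=I$, take $J=0$. Otherwise each component of $\cA_0$ has length at least $t$, and $\delta\ge t$ on the closure of $I\setminus\cA_0$.

While $\cA_{j-1}\neq I$, Lemma~\ref{lem:escape} provides a component $A_j$ and an endpoint $e$. Let $B_j$ extend outward from $e$ by length $\delta(e)$, stopping early if it reaches another component or an end of $I$. Its interior points are linked to $A_j$. By compactness of $\Gamma$ and $A_j$, so are its endpoints.

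We now count the steps, which also shows that the process ends. On a step of full length, $\max\{\delta,t\}\le2\delta(e)$, so $B_j$ contributes at least $1/2$ to the integral $N(t)$. A step that stops early completes the filling of a component of $I\setminus\cA_0$. There are at most twice as many such components as components of $\cA_0$, and each component of $\cA_0$ also contributes at least $1/2$ to $N(t)$. All these contributions come from intervals with disjoint interiors. Hence $J\le4N(t)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:id} and Example~\ref{ex:recal}}

Let $u$ be continuous with $\Delta u=0$ on $\Gamma$. Linked points have equal values of $u$, so Lemma~\ref{lem:cover} gives $u(B_j)\subseteq u(\cA_{j-1})$ for every $j$. Therefore $u(I)=u(\{\delta\le2t\})$ for every $t>0$. Letting $t\to0$ and using compactness yields $u(I)=u(F)$. The set $u(I)$ is an interval of length $\osc u$. It is a single point if $F$ is countable, and its length is at most $\lambda|F|$ if $u$ is $\lambda$-Lipschitz.

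For the upper bound in \eqref{eq:gap}, take $z=\psi(y)$ in the definition of $\delta$. For the lower bound, note that $|\psi(y)-z|\le(1+L)\,d(y,z)$ for all $y,z$. With the minimizing $z$,
\[
|\psi(\psi(y))-y|\le L|\psi(y)-z|+|\psi(z)-y|\le(1+L)^2\delta(y).
\]
If $\psi$ is analytic and $\psi\circ\psi$ is not the identity, then $F$ is finite. If $\psi\circ\psi$ is the identity, both $y+\psi(y)$ and $y\psi(y)$ are invisible. They cannot both be constant, since every $y\in I$ would then solve the same monic quadratic equation. \qed

\subsection{Proof of Proposition~\ref{prop:generic}}

Let $x(t)$, $t\in[0,1]$, be a segment in $\cX$ from a point with $f_0=0$ to a point with $f_0=1$. The functions $p=f_0\circ x$ and $q=h\circ x$ are Lipschitz. For admissible $(\alpha,\beta)$, the curve $\Gamma=\{(p(t),\alpha q(t)+\beta)\}$ is a spanning set. It lies in $\Sigma$ because the models are continuous. Each swapped value equals $p(t)$ for a solution $(t,t')$ of
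\[
p(t)=\alpha q(t')+\beta,\qquad p(t')=\alpha q(t)+\beta .
\]
If $q(t)\ne q(t')$, these equations determine $(\alpha,\beta)=\Psi_1(t,t')$, where $\Psi_1$ is locally Lipschitz on $\{q(t)\neq q(t')\}$. If $q(t)=q(t')$, they imply
\[
(\alpha,\beta)=\Psi_2(t,\alpha):=(\alpha,\,p(t)-\alpha q(t)),
\]
and $\Psi_2$ is locally Lipschitz on $[0,1]\times\R$.

By the area formula, under a Lipschitz map from a compact subset of $\R^2$ to $\R^2$, almost every point has finitely many preimages. The domains of $\Psi_1$ and $\Psi_2$ are countable unions of compact sets on which these maps are Lipschitz. So almost every $(\alpha,\beta)$ has countably many preimages under both. For these parameters $F$ is countable, and Proposition~\ref{prop:id}(a) applies. \qed

\subsection{Proof of Proposition~\ref{prop:stable}}

Apply Lemma~\ref{lem:cover}. Let $\Omega_j$ be the sum of the oscillations of $u$ over the components of $\cA_j$. Then $\Omega_0\le\lambda m(2t)$ and $\Omega_J=\osc u$. Put
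\[
\sigma_j^+=\big(\max_{B_j}u-\max_{A_j}u\big)_+,\qquad
\sigma_j^-=\big(\min_{A_j}u-\min_{B_j}u\big)_+ .
\]
Appending $B_j$ to $A_j$ increases the oscillation by $\sigma_j^++\sigma_j^-$. Merging two intervals that share a point does not increase the sum of oscillations. Hence
\begin{equation}\label{eq:potential}
\osc u\le\lambda m(2t)+\sum_{j=1}^J(\sigma_j^++\sigma_j^-).
\end{equation}

\emph{Part (a).} The case $\rho=0$ follows from the proof of Proposition~\ref{prop:id}. For $\rho>0$, take $t=\rho/\lambda$. By Lemma~\ref{lem:cover}(ii), $\sigma_j^\pm\le\rho$, so the sum in \eqref{eq:potential} is at most $8\rho N(t)$. Also $m(2t)\le2tN(t)$. Thus $\osc u\le10\rho N(t)$, and $\rho N(t)=\int_0^1\min\{\lambda,\rho/\delta\}$.

\emph{Part (b).} Let $D(y)=\max\{|u(y)-u(z)|:z\text{ is linked to }y\}$. For each $\tau\ge0$, the set $\{D>\tau\}$ is the union of the two coordinate projections of $\Gamma\cap\{|\Delta u|>\tau\}$. Projections do not increase length. Integrating against $2\tau\,d\tau$ gives
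\[
\int_0^1D^2\,dy\le2\int_\Gamma(\Delta u)^2\,d\cH^1 .
\]
On $B_j$, the function $v=(u-\max_{A_j}u)_+$ is at most $D$, by Lemma~\ref{lem:cover}(ii). It vanishes at the endpoint shared with $A_j$, and its maximum is $\sigma_j^+$. Since $|(v^3)'|\le3\lambda v^2$ almost everywhere, we get $(\sigma_j^+)^3\le3\lambda\int_{B_j}v^2$. The same argument applies to $(\min_{A_j}u-u)_+$, which is positive on a disjoint set. Therefore
\[
(\sigma_j^+)^3+(\sigma_j^-)^3\le3\lambda\int_{B_j}D^2\,dy .
\]
The intervals $B_j$ have disjoint interiors. By H\"older's inequality over $2J\le8N(t)$ terms, the sum in \eqref{eq:potential} is at most
\[
(8N(t))^{2/3}\Big(6\lambda\int_\Gamma(\Delta u)^2\,d\cH^1\Big)^{1/3}.
\]
Since $4\cdot6^{1/3}<8$, the claim follows. \qed

\subsection{Proof of Proposition~\ref{prop:tight}}

Let $\delta_0(p)=0$, and set $\psi(y)=y-\frac12\operatorname{sgn}(y-p)\,\delta_0(y)$. This map has slopes in $[1/2,3/2]$, and $\psi(y)$ lies between $p$ and $y$. Between $y$ and $\psi(y)$, the function $\delta_0$ stays in $[\frac12\delta_0(y),\frac32\delta_0(y)]$. Hence
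\[
|\psi(\psi(y))-y|=\tfrac12\delta_0(y)+\tfrac12\delta_0(\psi(y))\in\big[\tfrac34\delta_0(y),\tfrac54\delta_0(y)\big].
\]
Now \eqref{eq:gap} with $L=3/2$ gives the bounds on the swap gap.

Take $u(y)=\int_0^y\min\{\lambda,\rho/\delta_0\}$, which has the stated oscillation. If $\delta_0(y)=0$, then $\psi(y)=y$. Otherwise
\[
|u(\psi(y))-u(y)|\le\frac{\delta_0(y)}2\cdot\frac{2\rho}{\delta_0(y)}=\rho .
\]
This proves the proposition. \qed

\subsection{Proof of Proposition~\ref{prop:est}}

In this proof, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$, and $C$ denotes absolute constants.

\emph{Lower bound.} Let $u\in\cU_s$ satisfy $\|\Delta u\|\le n^{-1/2}$. With standard Gaussian noise, compare $(g_1,g_2)=(f_1,0)$ with $(f_1-u\circ f_0,\,u)$. Both give $\E_{f_0}[Y\mid X]=f_1(X)$, so the old data have the same distribution. The Kullback--Leibler divergence of the new data is $n\|\Delta u\|^2/2\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Since $\hat\theta^2+(\hat\theta-\theta(u))^2\ge\theta(u)^2/2$, the two mean squared errors sum to at least $\theta(u)^2/4$. Thus $R_n(\hat\theta)\ge\omega_n/\sqrt8\ge\omega_n/3$.

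\emph{Upper bound, step 1: the objective controls the risk.} The minimizer of $Q$ is unique, so $\hat\theta_\star$ does not depend on the order of the records. Put them in random order. Then the $X_i$ are i.i.d., and $T$ is an independent, uniformly random balanced sign vector. It has mean zero, and its covariance matrix has norm $2n/(2n-1)\le2$. Write
\[
Y_i=\bar g_i+\tfrac12T_i\,\Delta g_2(Z_i)+\xi_i,\qquad
\bar g_i=g_1(X_i)+\tfrac12\big(g_2(f_0(X_i))+g_2(f_1(X_i))\big),
\]
so that $|\bar g_i|\le3$. Then
\[
\hat\theta_\star=\sum_i\hat\gamma_i\,\Delta g_2(Z_i)+2\sum_i\hat\gamma_i\bar g_iT_i+2\sum_i\hat\gamma_iT_i\xi_i .
\]
Given the covariates, the last two terms are centered and uncorrelated. Their variances sum to at most $(72+4)\sum_i\hat\gamma_i^2$. Hence $R_n(\hat\theta_\star)^2\le76\,\E\min_\gamma Q(\gamma)$.

\emph{Step 2: population weights.} Consider
\[
\Lambda(u,w)=\theta(u)-\langle w,\Delta u\rangle+n^{-1/2}\|w\|,\qquad u\in\cU_s,\quad w\in L^2(\mu).
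\]
The infimum over $w$ equals $\theta(u)$ if $\|\Delta u\|\le n^{-1/2}$, and $-\infty$ otherwise. The function $\Lambda$ is continuous, affine in $u$ and convex in $w$. The set $\cU_s$ is convex, and compact in the uniform norm. The minimax theorem of \citet{sion58} therefore gives $\inf_w\sup_u\Lambda=\sup_u\inf_w\Lambda=\omega_n$. Since $\cU_s$ is symmetric, for each $\tau>0$ there is a $w$ with
\begin{equation}\label{eq:dual}
\sup_{u\in\cU_s}|\theta(u)-\langle w,\Delta u\rangle|+n^{-1/2}\|w\|\le\omega_n+\tau .
\end{equation}

\emph{Step 3: sample weights.} Let $P:[0,1]\to I^2$ be the Hilbert curve. It is onto and satisfies $|P(t)-P(t')|_\infty^2\le C|t-t'|$. Let $q$ be the quantile function of $\min\{t:P(t)=Z\}$, and put $\pi=P\circ q$. Then $\pi$ maps the uniform distribution to $\mu$. To bound $\E\min Q$, we may therefore take $Z_i=\pi(U_i)$ with independent uniform $U_i$.

Let $V_i\subseteq[0,1]$ be the interval of points whose nearest sample point is $U_i$, and let $V(t)$ be the interval containing $t$. This interval extends no further than the second sample point, or the boundary, on each side of $t$. Each of these two distances has mean at most $2/(2n+1)$. So $\E|V(t)|\le2/n$ for every fixed $t$.

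Set $\gamma_i=\int_{V_i}w(\pi(t))\,dt$. By the Cauchy--Schwarz inequality,
\[
\E\sum_i\gamma_i^2\le\int_0^1w(\pi(t))^2\,\E|V(t)|\,dt\le\frac{2\|w\|^2}n .
\]
For $u\in\cU_s$, the function $\Delta u$ is $2$-Lipschitz in the maximum norm. A second application of Cauchy--Schwarz gives, uniformly in $u$,
\[
\Big(\langle w,\Delta u\rangle-\sum_i\gamma_i\,\Delta u(Z_i)\Big)^2\le C\|w\|^2S,
\qquad S=\sum_i\int_{V_i}|q(t)-q(U_i)|\,dt .
\]
Write $|q(t)-q(U_i)|=\int_0^1|\mathbf 1\{q(t)>v\}-\mathbf 1\{q(U_i)>v\}|\,dv$. For each $v$, the indicator is monotone and changes value at no more than one point $t_v$, which is deterministic. Almost surely, only the interval $V(t_v)$ contributes. Hence $\E S\le2/n$.

Together with \eqref{eq:dual}, these bounds give $\E Q(\gamma)\le C(\omega_n+\tau)^2$. Letting $\tau\to0$ and using step 1 completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:rate}}

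By Proposition~\ref{prop:est}, it suffices to bound $\omega_n$. Constants now depend on $s,k,K$.

\emph{Upper bound.} Let $u\in\cU_s$ be nonconstant, with $\|\Delta u\|_{L^2(\mu)}^2\le1/n$. Some realization of $\Gamma$ satisfies Assumption~\ref{ass:margin}(i) and $\int_\Gamma(\Delta u)^2\,d\cH^1\le K/n$.

Write $\osc u=H^s$, where $0<H\le1$. On any interval of length $H$, the Taylor polynomial of $u$ of degree $s-1$ is within $H^s$ of $u$, and its derivative is within $H^{s-1}$ of $u'$. This polynomial has oscillation at most $3H^s$ on the interval. By Markov's inequality for polynomials, $u$ is therefore $\lambda$-Lipschitz with $\lambda=C_sH^{s-1}$, for some $C_s\ge1$.

Choose $t$ so that $(2t/\eta)^{1/k}=H/(2C_s)$. Then $t<\eta$ and $\lambda m(2t)\le H^s/2$. Proposition~\ref{prop:stable}(b) gives $H^{3s}\le CH^{s-1}N(t)^2/n$, that is,
\[
H^{2s+1}\le CN(t)^2/n .
\]
Moreover,
\[
N(t)=\int_t^\infty\frac{m(\tau)}{\tau^2}\,d\tau
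\le\frac1\eta+\eta^{-1/k}\int_t^\eta\tau^{1/k-2}\,d\tau
\le\frac C\eta\cdot
\begin{cases}H^{1-k},&k>1,\\ \log(e/H),&k=1.\end{cases}
\]
For $k>1$ we obtain $H^{2s+2k-1}\le C/(n\eta^2)$. For $k=1$, either $H\le1/(n\eta^2)$ or $\log(e/H)\le C\log(n\eta^2)$. In both cases $H^{2s+1}\le C\log^2(n\eta^2)/(n\eta^2)$. Since $\theta(u)\le H^s$, the upper bounds follow.

\emph{Lower bound.} Let $X$ be uniform on $I$ and $f_0(x)=x$. Put $\kappa=2^{k+2}\eta\le1/(2k)$. For $|v|\le1/2$, define
\[
\chi(v)=v-\kappa\operatorname{sgn}(v)|v|^k,\qquad\psi(\tfrac12+v)=\tfrac12-\chi(v).
\]
The function $\chi$ is odd and has slopes in $[1/2,1]$. So $\psi$ is a $1$-Lipschitz self-map of $I$, and $\psi(\psi(\frac12+v))=\frac12+\chi(\chi(v))$. By \eqref{eq:gap},
\[
\delta(\tfrac12+v)\ge\kappa|v|^k/4=\eta|2v|^k .
\]
Thus the graph of $\psi$ satisfies Assumption~\ref{ass:margin} with $K=2$.

Fix a smooth even function $G$ such that $G(0)=0$, $G$ equals a constant $c_s>0$ outside $(-1,1)$, and $G,\dots,G^{(s)}$ are bounded by $1$. For $0<H\le1/2$, the function $u(\frac12+v)=H^sG(v/H)$ belongs to $\cU_s$. Since $G$ is even,
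\[
u(\psi(\tfrac12+v))-u(\tfrac12+v)=H^s\big(G(\chi(v)/H)-G(v/H)\big).
\]
This vanishes for $|v|\ge2H$, and is otherwise at most $\kappa H^{s-1}(2H)^k$ in absolute value. Hence $\|\Delta u\|_{L^2(\mu)}^2\le C\eta^2H^{2s+2k-1}$. The right-hand side is at most $1/n$ when $H$ is a small enough multiple of $(n\eta^2)^{-1/(2s+2k-1)}$. With $a=1/2$ and $b=1$, we get $\omega_n\ge\theta(u)=c_sH^s$. \qed

\end{document}
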